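\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theo}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{ass}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title{Intensity estimation of Poisson processes under arbitrary unknown shifts: minimax rates and the fixing number of the support}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
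\maketitle

\begin{abstract}
We observe $n$ independent Poisson processes in $\R^d$ whose intensities are translates of one function $\lambda$. The mean number of points per trajectory is bounded, and nothing is assumed about the translations. Suppose that $\lambda$ vanishes outside an unknown convex body $D$, has H\"older smoothness $s>1/2$ on $D$, and is positive on its boundary. We show that $\lambda$ can be estimated on $D$ with quadratic risk $n^{-2s/(2s+m+d)}$, where $m\in\{d+1,\dots,2d\}$ is a weighted count of the contacts needed to block every translation of $D$. Adaptation to $s$ and $m$ costs at most a logarithmic factor. The exponent is optimal for all smooth bodies, all planar bodies and all polytopes when $s\ge(m-d)/2$, even if the shifts have a known Gaussian law. The degree of ill-posedness is therefore a geometric invariant of the support. On the line, the minimax risk has exact order $(n\log n)^{-2s/(2s+3)}$. For a regular hexagon, three points per trajectory identify $\lambda$ but cannot give the optimal exponent.
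\end{abstract}

\section{Introduction}

Count data often consist of many short replicates of one phenomenon, each with its own unknown origin. Examples are reads around binding sites, spike trains with variable latency, and short exposures of a faint moving object. Bigot, Gadat, Klein and Marteau \cite{BGKM} modelled such data by $n$ Poisson processes on the circle with intensities $\lambda(\cdot-\tau_i)$. They assumed that the shifts have a known density $g$ whose Fourier coefficients decay like $|\ell|^{-\nu}$. They obtained the deconvolution rate $n^{-2s/(2s+2\nu+1)}$ up to a logarithm, with a lower bound for $s>2\nu+1$.

Two difficulties remain. The density $g$ is seldom known, and for Gaussian shifts deconvolution gives only logarithmic rates \cite{Fan}. Aligning the trajectories does not look like an alternative, because each of them carries only a few points. This paper shows that both difficulties disappear when the intensity has an edge, and it identifies the quantity that replaces $\nu$.

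To be precise, let $\tau_1,\dots,\tau_n\in\R^d$ be arbitrary unknown vectors. Let $N^1,\dots,N^n$ be independent Poisson processes with intensities $\lambda(\cdot-\tau_i)$. Fix a convex body $D$ (compact, with interior points) and reals $s>0$, $\alpha\ge0$, $A\ge1$. We write $B(x,r)$ for closed balls. Let $\Lambda=\Lambda_{s,\alpha}(D,A)$ be the set of functions $\lambda\ge0$ for which some translate $D_\lambda$ of $D$ satisfies the following conditions.
\begin{enumerate}
\item[(i)] $\lambda=0$ outside $D_\lambda$, $\int x\lambda(x)dx=0$, and $B(0,1/A)\subset D_\lambda\subset B(0,A)$.
\item[(ii)] On $D_\lambda$, the derivatives of $\lambda$ of order at most $\lceil s\rceil-1$ are bounded by $A$. Those of top order are H\"older with exponent $s+1-\lceil s\rceil$ and constant $A$.
\item[(iii)] $\lambda(x)\ge A^{-1}\dist(x,\partial D_\lambda)^\alpha$ for all $x\in D_\lambda$ within distance $1/A$ of $\partial D_\lambda$.
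\end{enumerate}
The centering in (i) only selects one translate of $\lambda$. The main case is $\alpha=0$, where $\lambda$ jumps at the boundary, while $\alpha>0$ allows continuous intensities. The minimax risk is
\[
\cR_n(\Lambda)=\inf_{\hat\lambda}\ \sup_{\lambda\in\Lambda}\ \sup_{\tau_1,\dots,\tau_n}\ \E\int_{D_\lambda}|\hat\lambda-\lambda|^2 .
\]
The set $D_\lambda$ is estimated separately, also at a polynomial rate. We write $\cR_n^g(\Lambda)$ for the minimax risk when the shifts are i.i.d.\ with a known density $g$. Clearly $\cR^g_n(\Lambda)\le\cR_n(\Lambda)$.

For $x\in\partial D$, let $\cN(x)=\{u:\ip{u}{y-x}\le0\text{ for all }y\in D\}$ be the normal cone. Call $x$ \emph{admissible} if it is regular, meaning $\dim\cN(x)=1$, or if $D$ coincides with a polytope near $x$. A \emph{fixing system} is a finite family of admissible points with $\cN(x_1)+\dots+\cN(x_k)=\R^d$. Define
\begin{equation}\label{eq:m}
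m=m_\alpha(D)=\min\Big\{\sum_{l=1}^k\big(\dim\cN(x_l)+\alpha\big):\ x_1,\dots,x_k\text{ is a fixing system}\Big\}.
\end{equation}
We call $m_0(D)$ the \emph{fixing number} of $D$. Systems of points that block translations were studied by Fejes T\'oth \cite{FT} and Gr\"unbaum \cite{Gr}, see also \cite{BM}. The number \eqref{eq:m} is a weighted variant of their cardinality.

Our main result is the following. Let $\alpha=0$, and let $D$ be a $C^1$ body, a planar body or a polytope. If $s>1/2$, $s\ge(m-d)/2$, $A$ is large enough and $g$ is Gaussian, then
\[
c\,\big(n\log^{m-d}n\big)^{-\frac{2s}{2s+m+d}}\ \le\ \cR_n^g(\Lambda)\ \le\ \cR_n(\Lambda)\ \le\ C\,n^{-\frac{2s}{2s+m+d}} .
\]
Thus $2\nu$ is replaced by the fixing number, and knowing the law of the shifts does not improve the exponent. The upper bound holds for every convex body and every $\alpha\ge0$. The table lists some cases under the same conditions on $s$.
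\begin{center}
\begin{tabular}{llll}
support & $m$ & minimax risk & \\ \hline
interval & $2$ & $(n\log n)^{-2s/(2s+3)}$ & exact order\\
polygon, not a parallelogram & $3$ & $n^{-2s/(2s+5)}$ & exact order\\
simplex, $d\ge2$ & $d+1$ & $n^{-2s/(2s+2d+1)}$ & exact order\\
$C^1$ body & $d+1$ & $n^{-2s/(2s+2d+1)}$ & up to logarithms\\
cube & $2d$ & $n^{-2s/(2s+3d)}$ & up to logarithms\\
interval, integer $\alpha\ge1$ & $2\alpha+2$ & $n^{-2s/(2s+2\alpha+3)}$ & up to logarithms
\end{tabular}
\end{center}
These rates cannot be read from the decay of the Fourier transform. The transform of the indicator of any polygon decays like $|\xi|^{-2}$ in all but finitely many directions. Yet the degree of ill-posedness is $2$ for parallelograms and $3/2$ for all other convex polygons.

The reason is that a proportion at least of order $h^m$ of the trajectories have points so close to the boundary that only one translate of $D$, up to an error $h$, can contain them. These trajectories can be recognized from the data and aligned. The lower bound shows that all the others together add at most a logarithmic factor of information. The absence of background counts is essential to this mechanism.

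Shifted curves in Gaussian noise were studied in \cite{BG} for known $g$, and in \cite{BoG} for unknown $g$, where the rates are logarithmic. The closest work without knowledge of $g$ is \cite{ALSS}. It gives polynomial upper bounds for compactly supported curves in Gaussian process noise, under conditions on their Fourier transform. It uses Kotlarski's identity \cite{Kot}, as does much of the work on repeated measurements \cite{LV,CK}, where $\lambda$ plays the role of the error density. Polynomial rates in that literature rest on lower bounds for characteristic functions \cite{LV,DHM,CK}. The rates of \cite{CGL}, which need no such bounds, are logarithmic. It is also known that a compactly supported function is determined up to translation by its triple correlation \cite{YI}, hence here by three points per trajectory. We are not aware of earlier minimax rates for our model, or of a link between such rates and fixing systems.

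Two ideas behind the estimator are old. A uniform sample with nearly maximal range locates its centre very precisely \cite{Welch}, and keeping only rare good frames is the principle of lucky imaging \cite{Fried}.

Section \ref{sec:upper} constructs a non-adaptive estimator and Section \ref{sec:adapt} makes it adaptive. Section \ref{sec:lower} proves the lower bounds, and Section \ref{sec:line} gives the exact rate on the line. Throughout, $n$ is large. The positive constants $c,C$ never depend on $n$, $\lambda$, the shifts, the bandwidth $h$ or the number of points $k$. For a set in $\R^d$, $|\cdot|$ is its volume.

\section{Non-adaptive estimation}\label{sec:upper}

\subsection{Some properties of fixing systems}

We use Steinitz's theorem \cite{Davis}: a set of vectors that positively spans $\R^d$ contains a minimal such subset, and this subset has at most $2d$ elements. In the plane, a minimal set of unit vectors has three elements or is of the form $\{\pm u,\pm u'\}$.

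\begin{lemma}\label{lem:fix}
\begin{enumerate}
\item[(a)] Let $\cK$ be the sum of convex cones $\cK_1,\dots,\cK_k$, none of which contains a line. Put $r=\sum_l\dim\cK_l$ and $v=\dim(\cK\cap-\cK)$. If $\dim\cK=r$, then $v=0$. In all cases, $r\ge1$ implies $r-v\ge1$.
\item[(b)] We have $d+1+2\alpha\le m_\alpha(D)\le2d(1+\alpha)$, and the minimum \eqref{eq:m} is attained with $k\le2d$.
\item[(c)] We have $m_0(D)=d+1$ if $D$ is $C^1$, or if $D$ is planar and not a parallelogram. A product of $j$ simplices has $m_0(D)=d+j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $\dim\cK=r$, the spans of the $\cK_l$ are in direct sum. Each component of a vector in $\cK\cap-\cK$ then lies in $\cK_l\cap-\cK_l=\{0\}$. Otherwise $v\le\dim\cK<r$.

(b) Regular points are dense in $\partial D$ \cite{Sch}, so $D$ is the intersection of its supporting half-spaces at regular points. Since $D$ is bounded, their normals positively span $\R^d$. Steinitz's theorem gives the upper bound, and it reduces any fixing system to at most $2d$ points. Normal cones contain no line, so a fixing system has $k\ge2$, and $r\ge d+1$ by (a).

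(c) For a $C^1$ body, every unit vector is a regular normal. In the plane, suppose that $\pm u,\pm u'$ are regular normals. Any further regular normal positively spans $\R^2$ together with two of them, and if there is none then $D$ is a parallelogram. The facets of a simplex give $m_0=d+1$. Finally, the normal cones of a product of polytopes are products of normal cones, so $m_0$ is additive.
\end{proof}

\subsection{Estimation of the support}

Fix an integer $q\ge s$, and put $\kappa=\int\lambda$ and $f=\lambda/\kappa$. For $y\in\partial D_\lambda$, convexity gives $B((1-\delta)y,\delta/A)\subset D_\lambda$. Hence (iii) shows that $c\le\kappa\le C$ and that, for small $\delta$,
\begin{equation}\label{eq:mass}
f\ge c\,\delta^\alpha\quad\text{on}\quad B_\delta(y):=B\big((1-\delta)y,\tfrac{\delta}{2A}\big)\subset B(y,2A\delta).
\end{equation}
In particular $f\le C_0$, for a known constant $C_0=C_0(d,A,\alpha)$.

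Call a trajectory \emph{usable} if it has at least $2d+q$ points. This has probability at least $c$. From each usable trajectory, draw $2d+q$ points at random without replacement. They can be written
\[
X_{il}=\tau_i+Z_{il},\qquad 1\le l\le2d+q,
\]
where the $Z_{il}$ are i.i.d.\ with density $f$ and mean zero. Averaging our final estimators over this draw removes the randomization and does not increase their risk.

We estimate $D_\lambda$ from the usable trajectories with $i\le n/2$. Let
\[
\epsilon=\big(n^{-1}\log^2n\big)^{1/(2d+2\alpha+2)},
\]
and let $\mathcal S$ be an $\epsilon$-net of the unit sphere with at most $C\epsilon^{1-d}$ elements. For $u\in\mathcal S$, let $I(u)$ be the set of indices $i$ at which $\ip{u}{X_{i1}-X_{i2}}$ is within $\epsilon$ of its maximum over $i$. Define
\[
\hat H(u)=\frac1{\#I(u)}\sum_{i\in I(u)}\ip{u}{X_{i1}-X_{i3}},\qquad
\hat D=\big\{x:\ip{u}{x}\le\hat H(u)+3\epsilon\ \text{ for all }u\in\mathcal S\big\}.
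\]
If no trajectory is usable, take $\hat D=B(0,A)$.

\begin{proposition}\label{prop:support}
The event $\cE=\{D_\lambda\subset\hat D\subset D_\lambda+B(0,C\epsilon)\}$ has probability at least $1-n^{-2}$.
\end{proposition}

\begin{proof}
Let $H$ be the support function of $D_\lambda$, and let $w(u)=H(u)+H(-u)$. Apply \eqref{eq:mass} at support points in the directions $\pm u$. This gives
\[
\PP\big(\ip{u}{Z_{i1}-Z_{i2}}\ge w(u)-\epsilon\big)\ge c\,\epsilon^{2d+2\alpha}.
\]
By Chernoff's bound, with probability at least $1-e^{-c\log^2n}$, at least $c\epsilon^{-2}\log^2n$ indices satisfy this inequality. They all belong to $I(u)$. Every $i\in I(u)$ then satisfies $\ip{u}{Z_{i1}-Z_{i2}}\ge w(u)-2\epsilon$, and so $H(u)-2\epsilon\le\ip{u}{Z_{i1}}\le H(u)$.

The variables $Z_{i3}$ are centered, bounded and independent of $I(u)$. By Hoeffding's inequality, the mean of $\ip{u}{Z_{i3}}$ over $I(u)$ lies in $[-\epsilon,\epsilon]$, except with probability $2e^{-c\log^2n}$. A union bound gives $H-3\epsilon\le\hat H\le H+\epsilon$ on $\mathcal S$ with the stated probability.

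It follows that $D_\lambda\subset\hat D$. It also follows that $\ip{u}{x}\le H(u)+\epsilon(A+4+|x|)$ for every $x\in\hat D$ and every unit vector $u$. The choice $u=x/|x|$ shows that $|x|\le C$, which gives the second inclusion.
\end{proof}

\subsection{Trajectories that reveal their shift}

For a usable trajectory with $i>n/2$, consider the set of feasible shifts
\[
\hat P_i=\{t:X_{il}-t\in\hat D\ \text{ for }1\le l\le2d\}.
\]
Let $B(\hat\tau_i,\rho_i)$ be the smallest ball containing it. Put $\rho_i=\infty$ if $\hat P_i$ is empty or the trajectory is not usable. Define
\[
I_h=\{i>n/2:\rho_i\le h\},\qquad n_h=\#I_h,\qquad e_i=\tau_i-\hat\tau_i .
\]
Both $\rho_i$ and $e_i$ are functions of $\hat D$ and $Z_{i1},\dots,Z_{i,2d}$ only. On $\cE$ we have $\tau_i\in\hat P_i$, so $|e_i|\le h$ for $i\in I_h$.

\begin{proposition}\label{prop:pin}
On $\cE$, for $C\epsilon\le h\le c$, we have $\PP(\rho_i\le h\mid\hat D)\ge c\,h^m$. Consequently $n_h\ge cnh^m$ with conditional probability at least $1-e^{-cnh^m}$.
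\end{proposition}

\begin{proof}
Let $x_1,\dots,x_k$, with $k\le2d$, be an optimal fixing system of $D_\lambda$. Put $r_l=\dim\cN(x_l)$, and let $U_l$ be a finite set of unit generators of $\cN(x_l)$. The union of the $U_l$ positively spans $\R^d$, so there is $\eta>0$ such that
\[
\max_l\max_{u\in U_l}\ip{u}{t}\ge2\eta|t|\qquad\text{for all }t .
\]
For each $l$ there is a compact set $F_l\subset\partial D_\lambda$ with two properties. First, its projection on $\cN(x_l)^\perp$ has positive $(d-r_l)$-dimensional measure. Second, for $y\in F_l$ and $u\in U_l$ there is a unit vector $u'\in\cN(y)$ with $|u-u'|\le\eta$. If $x_l$ is regular, take a small neighbourhood of $x_l$ in $\partial D_\lambda$ and use the upper semicontinuity of normal cones. Otherwise take a small neighbourhood of $x_l$ in $x_l+\cN(x_l)^\perp$.

Let $S_l=\bigcup_{y\in F_l}B_\delta(y)$. Fubini's theorem gives $|S_l|\ge c\delta^{r_l}$. By \eqref{eq:mass}, the event $\{Z_{il}\in S_l\text{ for all }l\le k\}$ has probability at least $c\delta^m$.

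On this event, suppose that $\tau_i-t\in\hat P_i$. Choose $l$ and $u\in U_l$ with $\ip{u}{t}\ge2\eta|t|$. Then choose $y\in F_l$ with $Z_{il}\in B_\delta(y)$, and $u'\in\cN(y)$ as above. Since $Z_{il}+t\in D_\lambda+B(0,C\epsilon)$,
\[
\eta|t|\le\ip{u'}{t}\le\ip{u'}{y-Z_{il}}+C\epsilon\le2A\delta+C\epsilon .
\]
With $\delta=\eta h/(4A)$ we get $\rho_i\le h$. The last claim is Chernoff's bound.
\end{proof}

\subsection{Upper bound of the minimax risk on H\"older balls}

For $i\in I_h$, align the remaining points:
\[
Y_{il}=X_{i,2d+l}-\hat\tau_i=Z_{i,2d+l}+e_i,\qquad1\le l\le q .
\]
Let $\mathcal G_h$ be the $\sigma$-field generated by the first half of the sample and by $I_h$. Given $\mathcal G_h$, the vectors $(e_i,Z_{i,2d+1},\dots,Z_{i,2d+q})$, $i\in I_h$, are i.i.d.\ with independent components. Write $\E_h$ for the conditional expectation. The density of $Y_{i1}$ is $f_h(y)=\E_hf(y-e_i)$.

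The blur $e_i$ has size $h$ and an unknown law, so it must be corrected to benefit from the smoothness of $f$. Let $\mathcal P$ be the space of polynomials of degree less than $q$. The blur acts on $\mathcal P$ through
\[
Mp=\E_h\,p(\cdot-e_i)=\sum_{|\beta|<q}\frac{(-1)^{|\beta|}\mu_\beta}{\beta!}\,\partial^\beta p,\qquad\mu_\beta=\E_he_i^\beta .
\]
Let $a_1,\dots,a_{|\beta|}$ list each coordinate $a$ exactly $\beta_a$ times. The $Z_{il}$ are independent and centered, so
\[
\E_h\prod_{l\le|\beta|}(Y_{il})_{a_l}=\mu_\beta .
\]
Let $\hat\mu_\beta$ be the mean of this product over $I_h$, truncated to $[-h^{|\beta|},h^{|\beta|}]$. Define $\hat M$ with $\hat\mu_\beta$ in place of $\mu_\beta$. The operator $\mathrm{Id}-\hat M$ is nilpotent on $\mathcal P$, and therefore
\begin{equation}\label{eq:inverse}
\hat M^{-1}=\sum_{|\beta|<q}\hat c_\beta\,\partial^\beta\qquad\text{with}\quad|\hat c_\beta|\le Ch^{|\beta|}.
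\end{equation}

For $h\le1/(2A)$, let $B_{x,h}=B((1-2Ah)x,h)$, and let $(\phi_a)$ be an orthonormal basis of $\mathcal P$ in $L^2(B_{x,h})$. Put
\[
\hat Q=\sum_a\Big(\frac1{n_h}\sum_{i\in I_h}(\phi_a\one_{B_{x,h}})(Y_{i1})\Big)\phi_a .
\]
Let $\hat f_h(x)$ be $(\hat M^{-1}\hat Q)(x)$ truncated to $[0,C_0]$, with $\hat f_h=0$ if $n_h=0$. Finally let $\hat\kappa=n^{-1}\sum_iN^i(\R^d)$.

\begin{proposition}\label{prop:dev}
There is $C_1=C_1(d,q,A,\alpha)$ such that, on $\cE\cap\{n_h\ge1\}$, for all $x\in D_\lambda$ and $t\ge1$,
\[
\PP\Big(|\hat f_h(x)-f(x)|>C_1h^s+C_1\sqrt{t/(n_hh^d)}\ \Big|\ \mathcal G_h\Big)\le Ce^{-t}.
\]
\end{proposition}

\begin{proof}
Because of the truncation, we may assume that $t\le n_hh^d$. Let $p$ be the Taylor polynomial of $f$ at $x$, of degree $\lceil s\rceil-1$. By convexity, $B((1-2Ah)x,2h)\subset D_\lambda$, and this ball lies within $Ch$ of $x$. Hence $|f_h-Mp|\le Ch^s$ on $B_{x,h}$. Write
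\[
\hat M^{-1}\hat Q-p=\hat M^{-1}(\hat Q-Mp)+\hat M^{-1}(M-\hat M)p .
\]
By \eqref{eq:inverse} and the equivalence of norms on $\mathcal P$ after rescaling,
\[
|(\hat M^{-1}Q)(x)|\le Ch^{-d/2}\|Q\|_{L^2(B_{x,h})}\qquad\text{for all }Q\in\mathcal P .
\]
Now $\E_h\hat Q$ is the orthogonal projection of $f_h$ on $\mathcal P$, so $\|\E_h\hat Q-Mp\|_{L^2(B_{x,h})}\le Ch^{s+d/2}$. Each coefficient of $\hat Q$ is a mean of i.i.d.\ variables bounded by $Ch^{-d/2}$, with variance at most $C_0$. By Bernstein's inequality, it deviates from its mean by at most $C\sqrt{t/n_h}$, except with probability $2e^{-t}$. This controls the first term.

The derivatives of $p$ at $x$ are bounded, so the second term at $x$ is at most $C\max_\beta|\hat\mu_\beta-\mu_\beta|$. By Hoeffding's inequality this is at most $C\sqrt{t/n_h}$, except with probability $Ce^{-t}$.
\end{proof}

\begin{theo}\label{th:upper}
Let $D$ be any convex body, $\alpha\ge0$, $s>1/2$ and $m=m_\alpha(D)$. With $h=n^{-1/(2s+m+d)}$, the estimator $\hat\lambda=\hat\kappa\hat f_h$ satisfies
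\[
\sup_{\lambda\in\Lambda}\ \sup_{\tau_1,\dots,\tau_n}\ \sup_{x\in D_\lambda}\E|\hat\lambda(x)-\lambda(x)|^2\le C\,n^{-\frac{2s}{2s+m+d}} .
\]
In particular $\cR_n(\Lambda)\le Cn^{-2s/(2s+m+d)}$.
\end{theo}

\begin{proof}
Lemma \ref{lem:fix}(b) and $s>1/2$ give $2s+m+d>2d+2\alpha+2$, so $\epsilon/h\to0$. By Propositions \ref{prop:support} and \ref{prop:pin}, the event $\cE\cap\{n_h\ge cnh^m\}$ has probability at least $1-Cn^{-2}$. Integrating the tail bound of Proposition \ref{prop:dev} gives
\[
\E|\hat f_h(x)-f(x)|^2\le C\big(h^{2s}+n^{-1}h^{-m-d}\big).
\]
To conclude, use $|\hat\lambda-\lambda|\le C_0|\hat\kappa-\kappa|+\kappa|\hat f_h-f|$ and $\E|\hat\kappa-\kappa|^2=\kappa/n$.
\end{proof}

By Proposition \ref{prop:support}, the risk of $\hat\lambda\one_{\hat D}$ in $L^2(\R^d)$ exceeds this bound by at most $C\epsilon$. It is therefore polynomial too.

\section{Adaptive estimation in H\"older spaces}\label{sec:adapt}

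The bandwidth of Theorem \ref{th:upper} depends on $s$ and $m$. The number $n_h$ is observed, so both dependencies can be removed by the method of Goldenshluger and Lepski \cite{GL}. Let $\mathcal H$ be the set of powers of $2$ in $[1/n,1/(2A)]$. Put
\[
\sigma_h=C_1\sqrt{\frac{2\log n}{n_hh^d}},\qquad
\hat b_h(x)=\max_{h'\in\mathcal H,\ h'\le h}\big(|\hat f_h(x)-\hat f_{h'}(x)|-2\sigma_{h'}\big)_+ ,
\]
with $\sigma_h=\infty$ if $n_h=0$. Let $\hat h(x)$ minimize $\hat b_h(x)+2\sigma_h$ over $\mathcal H$, and set $\hat\lambda^*(x)=\hat\kappa\hat f_{\hat h(x)}(x)$. This estimator depends only on $d$, $q$, $A$ and $\alpha$.

\begin{theo}\label{th:adapt}
For every convex body $D$ and every $s\in(1/2,q]$,
\[
\sup_{\lambda\in\Lambda}\ \sup_{\tau_1,\dots,\tau_n}\E\int_{D_\lambda}|\hat\lambda^*-\lambda|^2\le C\Big(\frac{\log n}{n}\Big)^{\frac{2s}{2s+m+d}} .
\]
\end{theo}

\begin{proof}
Fix $x\in D_\lambda$ and drop it from the notation. By Propositions \ref{prop:support} and \ref{prop:dev}, with probability at least $1-C/n$ we have $|\hat f_h-f|\le C_1h^s+\sigma_h$ for all $h\in\mathcal H$. Since $\sigma_h$ is nonincreasing in $h$, this gives $\hat b_h\le2C_1h^s$.

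If $\hat h\le h$, then $|\hat f_{\hat h}-\hat f_h|\le\hat b_h+2\sigma_{\hat h}\le2\hat b_h+2\sigma_h$. If $\hat h>h$, then $|\hat f_{\hat h}-\hat f_h|\le\hat b_{\hat h}+2\sigma_h\le\hat b_h+4\sigma_h$. Hence
\[
|\hat f_{\hat h}-f|\le5(C_1h^s+\sigma_h)\qquad\text{for every }h\in\mathcal H .
\]
Take $h$ of order $(n^{-1}\log n)^{1/(2s+m+d)}$, apply Proposition \ref{prop:pin}, and finish as in Theorem \ref{th:upper}.
\end{proof}

\section{Lower bound on the minimax risk}\label{sec:lower}

\subsection{Main results}

In this section $\alpha$ is an integer and $L=d+\alpha+1$. The shifts are i.i.d.\ with a known density $g$. The following assumption holds for Gaussian and Student densities.

\begin{ass}\label{ass:g}
The density $g$ is positive and of class $C^L$, and $\int\overline g^{\,2}/\underline g<\infty$, where
\[
\overline g(y)=\max_{|\beta|\le L}\ \sup_{B(y,2\diam D)}|\partial^\beta g|,\qquad\underline g(y)=\inf_{B(y,2\diam D)}g .
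\]
\end{ass}

\begin{theo}\label{th:lower}
Let $m=m_\alpha(D)$, and suppose that one of the following cases holds.
\begin{enumerate}
\item[(a)] $\alpha=0$ and $m=d+1$. Put $b=1$.
\item[(b)] $\alpha=0$ and $D$ is a polytope. Put $b=0$ if $m=d+1\ge3$, and $b=m-d$ otherwise.
\item[(c)] $d=1$ and $\alpha\ge1$. Put $b=1$.
\end{enumerate}
If $s\ge(m-d)/2$, $A\ge A_0(D,s,\alpha)$ and $g$ satisfies Assumption \ref{ass:g}, then
\[
\cR_n^g(\Lambda)\ge c\,(n\log^bn)^{-\frac{2s}{2s+m+d}} .
\]
\end{theo}

By Lemma \ref{lem:fix}(c), cases (a) and (b) include all $C^1$ bodies and all planar bodies. We do not claim optimality for $s<(m-d)/2$, for $\alpha>0$ outside case (c), or for non-polytopal bodies with $m_0>d+1$, which exist only when $d\ge3$.

The next result shows that the number of points needed for identification does not suffice for optimal estimation.

\begin{theo}\label{th:three}
Let $D$ be a centrally symmetric polytope, $\alpha=0$, $s\ge d/2$ and $A\ge A_0(D,s)$, and let $g$ satisfy Assumption \ref{ass:g}. Suppose that each trajectory with more than three points is reduced to three of them, chosen at random. Then the minimax risk is at least $c\,(n\log^dn)^{-2s/(2s+3d)}$.
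\end{theo}

For a regular hexagon, the exponent is thus at most $2s/(2s+6)$ with three points, while it equals $2s/(2s+5)$ with the full trajectories.

\subsection{Definitions and notations}

Put $j=m-d$. Place the centroid of $D$ at the origin, and choose $r_0>0$ with $B(0,3r_0)\subset D$. In cases (a) and (b), let $\lambda_0=\one_D$. In case (c), write $D=[-R,R]$ and let $\lambda_0(x)=(R^2-x^2)_+^\alpha$.

In case (b), let $\mathcal U$ be the set of unit facet normals. Choose a finite set $\mathcal V$ of unit vectors such that every subset of $\mathcal U$ that does not span $\R^d$ is orthogonal to some element of $\mathcal V$. In the other cases, $\mathcal V$ consists of one arbitrary unit vector. Take a nonzero $C^\infty$ function $\phi$ supported in the open unit ball, and set
\[
\psi=\Big(\prod_{w\in\mathcal V}\partial_w^L\Big)\phi,\qquad\psi_h=h^{-d}\psi(\cdot/h).
\]
Taking Fourier transforms shows that $\psi\ne0$. Since $L\ge2$, we have $\int\psi=0$ and $\int x\psi(x)dx=0$.

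Take $K\asymp h^{-d}$ disjoint balls $B(x_a,h)\subset B(0,r_0)$, and define
\[
\lambda_\omega=\lambda_0+h^{s+d}\sum_{a=1}^K\omega_a\psi_h(\cdot-x_a),\qquad\omega\in\{0,1\}^K .
\]
For $A\ge A_0$ and small $h$, these functions belong to $\Lambda$. They have the same integral $\kappa$, and $|\lambda_\omega-\lambda_0|\le Ch^s\lambda_0$.

For $y=(y_1,\dots,y_k)\in(\R^d)^k$, put
\[
P(y)=\bigcap_l(y_l-D),\qquad\ell_y(t)=\prod_l\lambda_0(y_l-t),\qquad T(y)=\int\ell_y .
\]
Thus $P(y)$ is the set of shifts compatible with the points $y$, and it supports the likelihood $\ell_y$. The following quantity measures how much $k$ points reveal about the shift at scale $h$:
\[
\mathcal I_k=\int_{\{T>0\}}\frac{\|(g\ell_y)\star\psi_h\|_2^2}{\underline g(y_1)\,T(y)}\,dy .
\]

\begin{proposition}\label{prop:key}
In the three cases, $\mathcal I_k\le C^kh^j\log^b(1/h)$ for all $k\ge1$ and all $h\le c$.
\end{proposition}

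We first deduce Theorem \ref{th:lower} from this proposition.

\subsection{Reduction by Assouad's cube technique}

Let $\PP_\omega$ be the law of one trajectory under $\lambda_\omega$.

\begin{lemma}\label{lem:chi}
If $\omega$ and $\omega'$ differ in one coordinate, then
\[
\chi^2(\PP_{\omega'},\PP_\omega)\le Ch^{2s+2d}\Big(h^{2s}+h^{2L}+\sum_{k\ge1}\frac{C^k}{k!}\,\mathcal I_k\Big).
\]
\end{lemma}

\begin{proof}
On configurations of $k+1$ points, $\PP_\omega$ has density $e^{-\kappa}J_\omega/(k+1)!$, where
\[
J_\omega(y_1,\dots,y_{k+1})=\int g(t)\prod_l\lambda_\omega(y_l-t)\,dt .
\]
The empty configuration does not contribute. Let $a$ be the coordinate at which $\omega$ and $\omega'$ differ. Replace the factors $\lambda_\omega$ by $\lambda_{\omega'}$ one at a time. This writes $J_{\omega'}-J_\omega$ as a sum of $k+1$ terms. After relabelling the points as $(y,z)\in(\R^d)^k\times\R^d$, each term has the form
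\begin{equation}\label{eq:term}
\pm h^{s+d}\big[(g\ell_y\varphi_y)\star\psi_h\big](z-x_a),\qquad\text{with}\quad|\varphi_y-1|\le C^kh^s .
\end{equation}
Here $\varphi_y$ is a product of $k$ ratios $\lambda_\omega/\lambda_0$ or $\lambda_{\omega'}/\lambda_0$, and it does not depend on $z$.

For $k=0$, integration by parts bounds \eqref{eq:term} by $Ch^{s+d+L}\overline g(z)$, while $J_\omega(z)\ge c\,\underline g(z)$. This gives the term $h^{2L}$.

Let $k\ge1$, and suppose that \eqref{eq:term} is not zero. Then $T(y)>0$, and some $t_0\in P(y)$ satisfies $|z-t_0|\le r_0$. Put $\theta=r_0/\diam D$. For $t\in P(y)$, the point $t'=t_0+\theta(t-t_0)$ satisfies $|z-t'|\le2r_0$, so $\lambda_0(z-t')\ge c$. It also satisfies $\ell_y(t')\ge\theta^{\alpha k}\ell_y(t)$, by convexity of $D$ and, in case (c), concavity of $R^2-x^2$. Integrating over $t$ gives
\[
J_\omega(y,z)\ge c^k\,\underline g(y_1)\,T(y).
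\]
Square \eqref{eq:term}, divide by this bound, and integrate over $z$ and then over $y$. The part with $\varphi_y$ replaced by $1$ gives $C^kh^{2s+2d}\mathcal I_k$. For the remainder, Young's inequality gives
\[
\|(g\ell_y(\varphi_y-1))\star\psi_h\|_2^2\le C^kh^{2s}\,\overline g(y_1)^2\,T(y).
\]
On $\{T>0\}$ all points lie within $\diam D$ of $y_1$, so the remainder contributes at most $C^kh^{4s+2d}$. Apply the Cauchy--Schwarz inequality to the $k+1$ terms, and sum over $k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
We have $2s\ge j$ and $2L\ge j$. Lemma \ref{lem:chi} and Proposition \ref{prop:key} therefore give
\[
\chi^2(\PP_{\omega'},\PP_\omega)\le Ch^{2s+m+d}\log^b(1/h).
\]
Take $h=c(n\log^bn)^{-1/(2s+m+d)}$ with $c$ small. The Kullback divergence between the laws of the whole sample at neighbouring vertices is then at most $1$. By Assouad's lemma \cite[Theorem 2.12]{Tsy}, every estimator of $\omega$ has expected Hamming error at least $cK$ for some $\omega$. The perturbations have disjoint supports and squared norm $h^{2s+d}\|\psi\|_2^2$. Hence the risk is at least $cKh^{2s+d}\ge ch^{2s}$.
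\end{proof}

\subsection{Proof of Proposition \ref{prop:key}}

\subsubsection{Reduction to a geometric integral}

Let $\alpha=0$, so that $\ell_y=\one_{P(y)}$. We define a set $\cC_h\subset D^k$ as follows. In case (a), $z\in\cC_h$ if some $z_l$ is within $2h$ of $\partial D$. In case (b), let $H$ be the support function of $D$, and put
\[
\gamma_u(z)=\min_l\big(H(u)-\ip{u}{z_l}\big),\qquad u\in\mathcal U .
\]
Then $z\in\cC_h$ if the normals $u$ with $\gamma_u(z)\le2h$ span $\R^d$. In both cases, let $P_h(y)$ be the set of $t\in P(y)$ with $(y_l-t)_l\in\cC_h$.

Suppose that a ball $B(x,h)$ contains a point of $P(y)\setminus P_h(y)$. In case (a), the ball lies in $P(y)$. In case (b), the constraints with $\gamma_u>2h$ at that point hold on the whole ball, and the normals of the other constraints are orthogonal to some $w\in\mathcal V$. In both cases, $\one_{P(y)}$ agrees on the ball with a function that is invariant in a direction $w\in\mathcal V$. We can then integrate by parts $L$ times along $w$, and the derivatives fall only on $g$. Hence, for every $x$,
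\[
|(g\ell_y)\star\psi_h(x)|\le C\,\overline g(y_1)\,h^{-d}\Big(|P_h(y)\cap B(x,h)|+h^L|P(y)\cap B(x,h)|\Big).
\]
By Young's inequality, $\|(g\ell_y)\star\psi_h\|_2^2\le C\,\overline g(y_1)^2\big(|P_h(y)|+h^{2L}|P(y)|\big)$.

Let $\Delta_k$ be the image of $D^k$ under $z\mapsto(z_l-z_1)_{l\ge2}$. It is a convex body of volume at most $C^k$. By translation invariance and Assumption \ref{ass:g},
\begin{equation}\label{eq:Q}
\mathcal I_k\le C^kh^{2L}+C\mathcal Q_k,\qquad
\mathcal Q_k=\int_{\Delta_k}\frac{|P_h(y)|}{|P(y)|}\,dy_2\cdots dy_k=\int_{\cC_h}\frac{dz}{|P(z)|}.
\end{equation}
Here $y_1=0$, and the last equality is the change of variables $z_l=y_l-t$. For $k=1$ there is no integration over $\Delta_k$.

\subsubsection{Case (a)}

Let $\varrho=\varrho(y)$ be the largest number in $[0,1]$ with $(y_2,\dots,y_k)\in(1-\varrho)\Delta_k$, and put $\varrho=1$ if $k=1$. For $k\ge2$, the image under $\varrho$ of Lebesgue measure on $\Delta_k$ has density
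\begin{equation}\label{eq:density}
d(k-1)(1-\varrho)^{d(k-1)-1}|\Delta_k|\le C^k .
\end{equation}
Some $t_0$ satisfies $y_l-t_0\in(1-\varrho)D$ for all $l$, so $B(t_0,3r_0\varrho)\subset P(y)$. Suppose that $\theta=h/(r_0\varrho)<1$. Every point of $\theta t_0+(1-\theta)P(y)$ is then the centre of a ball of radius $3h$ inside $P(y)$, so it is not in $P_h(y)$. Therefore
\[
\frac{|P_h(y)|}{|P(y)|}\le\min\Big(1,\frac{dh}{r_0\varrho}\Big).
\]
With \eqref{eq:density}, this gives $\mathcal Q_k\le C^kh\log(1/h)$.

\subsubsection{Case (b)}

For a nonempty face $F$ of $D$, let $\cN(F)$ be the cone generated by the normals of the facets containing $F$, with $\cN(D)=\{0\}$. It is the normal cone at relative interior points of $F$, and its dimension is the codimension of $F$. A \emph{state} is a tuple $(F^1,\dots,F^k)$ of nonempty faces. To a state we attach
\[
\cK=\sum_l\cN(F^l),\qquad r=\sum_l\dim\cN(F^l),\qquad v=\dim(\cK\cap-\cK).
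\]
The state is \emph{full} if $\dim\cK=d$. The fixing number enters through the next lemma.

\begin{lemma}\label{lem:rv}
Every full state satisfies $r-v\ge j$.
\end{lemma}

\begin{proof}
Let $V=\cK\cap-\cK$, and let $\xi$ be an interior point of $\cK$. The facet normals positively span $\R^d/V$. By Carath\'eodory's theorem for cones, $-\xi$ is, modulo $V$, a nonnegative combination of at most $d-v$ of them. The cone generated by these normals and $\cK$ contains $-\xi$ and a neighbourhood of $\xi$, so it equals $\R^d$. Take one relative interior point in each proper face $F^l$ and in each of these facets. This is a fixing system, so $m\le r+d-v$.
\end{proof}

For $z\in D^k$ we have
\begin{equation}\label{eq:P}
P(z)=\{t:-\ip{u}{t}\le\gamma_u(z)\ \text{ for all }u\in\mathcal U\}.
\end{equation}
The minima $\gamma_u(z)$ are attained within a subfamily of at most $k_1=\#\mathcal U$ points. For $k>k_1$ this gives $\mathcal Q_k\le\binom{k}{k_1}|D|^{k-k_1}\mathcal Q_{k_1}$. So it suffices to treat $k\le k_1$.

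Fix a small $\eta>0$. For $x\in D$ and $i\ge1$, let $F_i(x)$ be the intersection of the facets with $H(u)-\ip{u}{x}\le\eta2^{-i}$, and let $F_i(x)=D$ if there is no such facet. Write $x$ as a convex combination of vertices. A vertex outside $F_i(x)$ is at distance at least $c$ from the hyperplane of one of these facets, so its weight is at most $C\eta2^{-i}$. For small $\eta$ it follows that
\begin{equation}\label{eq:near}
F_i(x)\ne\emptyset\qquad\text{and}\qquad\dist(x,F_i(x))\le C2^{-i}.
\end{equation}
These faces increase with $i$. If $x$ is an interior point, they equal $D$ for large $i$.

The \emph{profile} of a configuration $z$ of interior points is the sequence of states $(F_i(z_1),\dots,F_i(z_k))$, $i\ge1$. Write $\cK_i,r_i,v_i$ for the quantities attached to the $i$-th state.

\begin{lemma}\label{lem:profile}
The set of configurations $z$ with a given profile has volume at most $C2^{-\sum_ir_i}$. On this set, $|P(z)|\ge c\,2^{-\sum_iv_i}$.
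\end{lemma}

\begin{proof}
Fix $l$. The spans $E_i$ of the cones $\cN(F_i(z_l))$ decrease with $i$. Choose an orthonormal basis adapted to this flag, and let $i_a$ be the number of indices $i$ such that the $a$-th basis vector lies in $E_i$. By \eqref{eq:near}, the $a$-th coordinate of $z_l$ is confined to an interval of length $C2^{-i_a}$. Since $\sum_ai_a=\sum_i\dim E_i$, multiplying over $a$ and $l$ proves the first claim.

The polar cones $\cK_i^\circ$ increase with $i$ and have dimension $d-v_i$. Let $w\in\cK_i^\circ$ be a unit vector. If $\gamma_u(z)\le\eta2^{-i}$, then $u\in\cK_i$ and $\ip{u}{w}\le0$. So \eqref{eq:P} shows that $-\eta2^{-i}w\in P(z)$.

Only finitely many polar cones can occur. Fix a finite set of unit generators for each of them. For $1\le a\le d$, let $i'_a$ be the first $i$ with $d-v_i\ge a$. Choose linearly independent vectors $w_1,\dots,w_d$ successively, with $w_a$ a generator of $\cK^\circ_{i'_a}$. They come from a fixed finite set, so their determinant is at least $c$ in absolute value. The convex set $P(z)$ contains $0$ and the points $-\eta2^{-i'_a}w_a$. Since $\sum_a(i'_a-1)=\sum_iv_i$, the second claim follows.
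\end{proof}

By \eqref{eq:Q} and Lemma \ref{lem:profile}, each profile contributes at most $C2^{-\sum_i(r_i-v_i)}$ to $\mathcal Q_k$. It remains to sum over the profiles.

A profile is described by its chain of distinct states with $r\ge1$, together with the number of indices $i$ spent in each state, which we call its duration. The number $r$ decreases strictly along the chain, and there are finitely many chains. Fix one of them.

\begin{itemize}
\item A state that is not full has $r-v\ge1$, by Lemma \ref{lem:fix}(a). Summing over its duration gives a factor at most $1$.
\item If $z\in\cC_h$, the $i$-th state is full whenever $\eta2^{-i}\ge2h$. So the total duration $I$ of the full states is at least $\log_2(1/h)-C$.
\item By Lemma \ref{lem:rv}, full states have $r-v\ge j$. Call a full state \emph{critical} if equality holds. Then $d\le r=j+v\le j+d$, so the chain has at most $j+1$ critical states. If $j=1<d$, the value $r=d$ is excluded, because it forces $v=0$ by Lemma \ref{lem:fix}(a). In all cases there are at most $b+1$ critical states.
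\end{itemize}

For a given $I$, factor out $2^{-jI}$. Summing over the duration of a non-critical full state then gives a factor at most $1$. Given these durations, those of the critical states can be chosen in at most $I^b$ ways. Hence
\[
\mathcal Q_k\le C\sum_{I\ge\log_2(1/h)-C}I^b2^{-jI}\le Ch^j\log^b(1/h).
\]

\subsubsection{Case (c)}

Here $j=2\alpha+1$, and $P(y)$ is an interval of length $2R\varrho$, with $\varrho$ as in case (a). On this interval, $\ell_y$ is a product of $2\alpha k$ nonnegative affine functions with slopes $\pm1$. Let $\Pi$ be the product of their maxima over $P(y)$. Each maximum lies in $[2R\varrho,2R]$, and at least $2\alpha$ of them equal $2R\varrho$. On the middle third of $P(y)$, each factor is at least one third of its maximum. Therefore
\[
\Pi\le C^k\varrho^{2\alpha},\qquad T(y)\ge c^k\varrho\,\Pi,\qquad|\ell_y^{(i)}|\le C^k\varrho^{-i}\Pi\ \text{ on }P(y)\text{ for }i\le\alpha+1 .
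\]
The function $G=g\ell_y$ vanishes to order at least $\alpha$ at both ends of $P(y)$. So its $\alpha$-th derivative on $\R$ is a function, whose supremum and total variation are at most $\Theta=C^k\overline g(y_1)\varrho^{-\alpha}\Pi$. Integration by parts gives
\[
\|G\star\psi_h\|_2^2\le\|G\star\psi_h\|_\infty\|G\star\psi_h\|_1\le Ch^{2\alpha+1}\Theta^2 .
\]
We also have $\|G\star\psi_h\|_2^2\le C\|G\|_2^2\le C\,\overline g(y_1)^2\,\Pi\,T(y)$. Thus
\[
\frac{\|G\star\psi_h\|_2^2}{T(y)}\le C^k\,\overline g(y_1)^2\min\big(\varrho^{2\alpha},h^{2\alpha+1}/\varrho\big).
\]
With \eqref{eq:density}, this gives $\mathcal I_k\le C^kh^{2\alpha+1}\log(1/h)$. The proof of Proposition \ref{prop:key} is complete.\qed

\subsection{Proof of Theorem \ref{th:three}}

After the reduction, the law on configurations of at most three points is still proportional to $J_\omega$, with factors that do not depend on $\omega$. So Lemma \ref{lem:chi} holds with $k\le2$ only. We claim that every full state $(F^1,F^2)$ satisfies $r-v\ge d$. The case $k=1$ is included by taking $F^2=D$.

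Since $D=-D$, both $\cK_1=\cN(F^1)$ and $\cK_2=-\cN(F^2)$ are normal cones of $D$. Their intersection is therefore a face of each. Let $x\in\cK\cap-\cK$, where $\cK=\cK_1-\cK_2$. Write $x=a_1-a_2$ and $-x=b_1-b_2$ with $a_l,b_l\in\cK_l$. Then $a_1+b_1=a_2+b_2$ lies in the common face, hence so do $a_1$ and $a_2$. It follows that
\[
v\le\dim(\operatorname{span}\cK_1\cap\operatorname{span}\cK_2)=r-d,
\]
which proves the claim.

The summation of case (b), with this bound in place of Lemma \ref{lem:rv}, gives $\mathcal I_k\le Ch^d\log^d(1/h)$ for $k\le2$. Assouad's lemma with $h=c(n\log^dn)^{-1/(2s+3d)}$ finishes the proof.\qed

\section{The exact rate on the line}\label{sec:line}

In dimension one, the logarithm in Theorem \ref{th:lower} cannot be removed. Trajectories whose feasible set is much longer than $h$ still carry information, and each dyadic length contributes the same amount.

\begin{theo}\label{th:line}
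Let $d=1$, $\alpha=0$, $s>1/2$ and $A\ge A_0(D,s)$, and let $g$ satisfy Assumption \ref{ass:g}. Then
\[
\cR_n(\Lambda)\asymp\cR_n^g(\Lambda)\asymp(n\log n)^{-\frac{2s}{2s+3}} .
\]
\end{theo}

\begin{proof}
Only the upper bound remains to be proved. Take $q=\lceil s\rceil$ and
\[
h=(n\log n)^{-1/(2s+3)},\qquad h_0=h\log n,\qquad h_1=hn^\zeta,\qquad h_2=hn^{2\zeta}.
\]
Here $\zeta>0$ is so small that $h_2^{3/2}+\epsilon\le hn^{-\zeta}$, which is possible because $2s+3>4$. Let $K$ be a smooth kernel supported in $[-1,1]$, with integral $1$ and vanishing moments of orders $1,\dots,q$. Put
\[
K_h=h^{-1}K(\cdot/h),\qquad\Psi=K_h-K_{h_0},\qquad\tilde f=f\star K_{h_0},\qquad G=f\star\Psi .
\]

We work conditionally on the first half of the sample, on the event $\cE$. Within $4h_2$ of $\partial\hat D$ we use the estimator of Theorem \ref{th:upper}. This region contributes $O(h_2n^{-2s/(2s+3)})=o(h^{2s})$ to the risk. Any other $x\in D_\lambda$ is at distance at least $3h_2$ from $\partial D_\lambda$, and it satisfies
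\[
f(x)=\tilde f(x)+G(x)+O(h^s).
\]
We estimate the two terms separately, truncate their sum to $[0,C_0]$, and multiply by $\hat\kappa$. Because of the truncation, events of probability $O(n^{-2})$ may be ignored.

\medskip\noindent\underline{Estimation of $\tilde f(x)$.} With the coefficients of \eqref{eq:inverse} at bandwidth $h$, use
\[
\sum_{a<q}\hat c_a\,\frac1{n_h}\sum_{i\in I_h}K_{h_0}^{(a)}(x-Y_{i1}).
\]
Given $\mathcal G_h$, the $a$-th empirical mean has expectation $\E_h\tilde f^{(a)}(x-e_i)$ and variance at most $C/(n_hh_0^{2a+1})$. Near $x$, the function $\tilde f$ has bounded $s$-H\"older norm. If $p$ is its Taylor polynomial at $x$, then
\[
\sum_a\hat c_a\,\E_h\tilde f^{(a)}(x-e_i)=(\hat M^{-1}Mp)(x)+O(h^s)=\tilde f(x)+O\big(h^s+\max_a|\hat\mu_a-\mu_a|\big).
\]
Since $n_h\ge cnh^2$ by Proposition \ref{prop:pin}, the mean squared error is at most $C\big(h^{2s}+(nh^2h_0)^{-1}\big)\le Ch^{2s}$.

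\medskip\noindent\underline{Estimation of $G(x)$.} As in uniform deconvolution \cite{BLPR}, we use the derivative of a kernel. Write $D_\lambda=[a_-,a_+]$ and $\hat D=[\hat a_-,\hat a_+]$. Condition on the set of the $n'\ge cn$ usable trajectories with $i>n/2$. For each of them put $U_i=Z_{i1}-\hat a_-$ and $V_i=\hat a_+-Z_{i2}$. The quantities
\[
S_i=U_i+V_i=\hat a_+-\hat a_-+X_{i1}-X_{i2},\qquad W_i=Z_{i3}-U_i=X_{i3}-X_{i1}+\hat a_-
\]
are observed. Let $w(t)=t^{-1}\one_{[h_1,h_2]}(t)$ and $\Omega(u)=\int_u^\infty w$, so that $\Omega(0)=\zeta\log n$. Define
\[
\hat B=-\frac1{n'\,\Omega(0)}\sum_iw(S_i)\Psi'(x-W_i),\qquad
\hat\vartheta=\frac1{n'(h_2-h_1)}\sum_iw(S_i).
\]

Let $\vartheta=f(a_-)f(a_+)$. On the triangle $\{u,v\ge0,\ u+v\le h_2\}$, the density of $(U_i,V_i)$ is bounded. Outside the strips $\min(u,v)\le C\epsilon$, it equals $\vartheta+O(h_2^{1/2})$. Hence, for any function $\varphi$ bounded by $1$ on $[0,h_2]$,
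\begin{equation}\label{eq:approx}
\Big|\E\,w(S_i)\varphi(U_i)-\vartheta\int_0^{h_2}\Omega\varphi\Big|\le C\big(h_2^{3/2}+\epsilon\log n\big)\le Chn^{-\zeta}\log n .
\end{equation}

Let $\Phi$ be the compactly supported primitive of $\Psi$. The functions $\Phi$, $\Psi$ and $\Psi'$ annihilate polynomials of degree less than $q$. On $[x,x+h_2]$, Taylor's formula therefore gives
\[
|f\star\Phi|\le Ch_0^{s+1},\qquad|G|\le Ch_0^s,\qquad|G'|\le Ch_0^s/h .
\]
Two integrations by parts give
\[
-\int_0^{h_2}\Omega(u)G'(x+u)\,du=\Omega(0)G(x)-\int_{h_1}^{h_2}G(x+u)\frac{du}u=\Omega(0)G(x)+O(h_0^{s+1}/h_1).
\]
Moreover $\E[\Psi'(x-W_i)\mid U_i,V_i]=G'(x+U_i)$. With \eqref{eq:approx}, we obtain
\[
\E\hat B=\vartheta G(x)+O(h_0^sn^{-\zeta})=\vartheta G(x)+o(h^s).
\]
The density of $S_i$ at $t$ is at most $Ct$, so $\E w(S_i)^2\le C\Omega(0)$. Since $\|\Psi'\|_2^2\le Ch^{-3}$,
\[
\operatorname{Var}\hat B\le\frac{C}{nh^3\,\Omega(0)}\le Ch^{2s}.
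\]
Finally, \eqref{eq:approx} with $\varphi=1$ and the bound on $\E w(S_i)^2$ show that $\E|\hat\vartheta-\vartheta|^2\le n^{-c}$. Let $c_0>0$ be the lower bound on $\vartheta$ that follows from (i)--(iii). Then $\hat B/\max(\hat\vartheta,c_0)$ estimates $G(x)$ with mean squared error at most $C(h^{2s}+h_0^{2s}n^{-c})\le Ch^{2s}$.
\end{proof}

All our estimators use only the number of points in each trajectory and the differences between points of one trajectory. On the circle, these differences are observed as soon as $\lambda$ is supported in an arc of length less than $1/2$. For such intensities, the upper bounds therefore hold in the periodic model of \cite{BGKM}, up to translation, whatever the law of the shifts.

\end{document}
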